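# Error Bounds of Optimal Order for Multi-Item Capacitated Lot Sizing with Minimum Order Quantities and Constant Holding Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies lot sizing for many items that share one production capacity. Each item has a constant minimum order quantity and a constant holding cost, there are no setup times and no backlogging, and the total holding cost is minimised. Let $L$ be the largest minimum order quantity, measured in units of capacity. We give a polynomial algorithm that comes within a factor $1+\varepsilon$ of the Lagrangian lower bound and uses overtime of at most $(4+2/\varepsilon)L$ per period. If capacity exceeds demand by at least $g\ge 64L$ in every period and satisfies a start-up condition, no overtime is needed and the relative error is at most $5\sqrt{L/g}$. Neither bound depends on the number of items, the horizon or the ratios of the holding costs. Unless P = NP, both bounds are best possible up to constant factors, and neither extends to holding costs that vary over time.

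**Keywords:** lot sizing problem, minimum order quantity, shared capacity, Lagrangian relaxation, approximation algorithm

## 1 Introduction

A minimum order quantity (MOQ) lets a planner rule out small lots without having to estimate setup costs. Okhrin and Richter (2010) analyse the resulting single item model, in which only inventory is minimised. One of their reasons is that such models serve as sub-problems when several items compete for one machine, as in the method of Anderson and Cheah (1993). This raises the question of how good a joint plan can be assembled from single item plans. A decomposition method supplies a mixture of plans for each item. Averaging these plans destroys the MOQ, while picking one of them overloads the machine.

We answer this question up to constant factors for one machine, constant item-specific MOQs and holding costs, no setup times and no backlogging. Let $L$ be the largest capacity requirement of a minimum lot.

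- For every feasible instance, a relative error $\varepsilon$ is attainable in polynomial time with overtime of $O(L/\varepsilon)$ per period, for $0<\varepsilon\le1$.
- Suppose that every period has spare capacity at least $g\ge64L$ and that there is room for the first lots of the items. Then a relative error $O(\sqrt{L/g})$ is attainable with no overtime.
- Both orders are the worst-case orders of the gap to the Lagrangian bound, and improving either of them is NP-hard.

All demands and all MOQs are met exactly throughout.

Section 2 reviews related work, and Section 3 states the model and its relaxation. Sections 4 and 5 show how to postpone the plans of the relaxation and select one for each item. Section 6 gives the algorithm and its overtime bound, and Section 7 removes the overtime. Section 8 contains the lower bounds, Section 9 adds setup costs, and Section 10 concludes. All proofs are in the Appendix.

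## 2 Literature Overview

Exact methods for MOQ models mostly concern a single item. Okhrin and Richter (2010) build an optimal plan from explicit solutions of minimal sub-problems. Polynomial algorithms with capacities or more general costs are given by Okhrin and Richter (2011), Hellion et al. (2012), Park and Klabjan (2015) and Mehiri et al. (2026). For several items with a shared capacity, Anderson and Cheah (1993) and Mercé and Fontan (2003) propose heuristics, and Constantino (1998) derives valid inequalities. We know of no published worst-case guarantee for this problem that is independent of the horizon.

The relaxation by mixtures of plans goes back to Manne (1958). With $T$ periods, a basic solution mixes plans for at most $T$ items, so direct rounding overloads a period by at most $T$ lots. Bitran and Matsuo (1986) bound the error of averaging the plans in the setup cost model, an operation that an MOQ forbids. Federgruen et al. (2007) analyse asymptotically optimal heuristics, and Levi et al. (2008) and Li (2017) obtain constant approximation ratios. These three papers treat joint setup costs and have no MOQs.

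Several of our tools have known origins. Moving overloads to earlier periods is common in heuristics (e.g., Trigeiro et al., 1989), and Anily et al. (2009) aggregate items in the order of their holding costs. Our selection step drops constraints in the manner of Beck and Fiala (1981). It is a deterministic second-moment version of the principle of Bansal (2019) that iterated rounding with slack can imitate independent rounding. Inequality (11) is a deterministic analogue of the queueing bound of Kingman (1962). Our lower bound uses the idea of Charikar et al. (2011) of amplifying a set splitting gap into an imbalance of square-root size.

## 3 Problem Formulation

Consider items $i=1,\dots,N$ and periods $t=1,\dots,T$:

$$\min\ \sum_{i=1}^N\sum_{t=1}^T h_iI_{it}\tag{1}$$

$$I_{it}=I_{i,t-1}+X_{it}-d_{it},\qquad I_{it}\ge0,\qquad I_{i0}=0,\tag{2}$$

$$X_{it}\in\{0\}\cup[L_i,\infty),\tag{3}$$

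$$\sum_{i=1}^N X_{it}\le C_t.\tag{4}$$

The rational data are the demands $d_{it}\ge0$, holding costs $h_i>0$, MOQs $L_i>0$ and capacities $C_t\ge0$. The variables are the production quantities $X_{it}$ and the end-of-period inventories $I_{it}$. Each item is measured in units of the capacity it consumes. We write $L=\max_iL_i$ and $D_{it}=d_{i1}+\dots+d_{it}$.

Following Okhrin and Richter (2010), we call the problem *limited* if $I_{iT}=0$ is also required, and *unlimited* otherwise. All results hold for both versions. In the limited version we assume that each $D_{iT}$ is zero or at least $L_i$, which is necessary for feasibility.

**Definition.** A *plan* for an item satisfies (2), (3) and, in the limited version, $I_{iT}=0$. A *solution with overtime $V$* consists of one plan per item such that $\sum_iX_{it}\le C_t+V$ for all $t$.

The *relaxation* chooses for each item a probability distribution on finitely many plans. It minimises the expected cost subject to (4) holding in expectation. Its value $z$ is the best Lagrangian bound for the constraints (4). Thus $z\le \mathrm{OPT}$, where OPT is the optimal value of (1)–(4).

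The first lemma combines standard extreme point and network arguments (Florian and Klein, 1971; Eppen and Martin, 1987; Mehiri et al., 2026).

**Lemma 1 (relaxation).** *In polynomial time one can either show that the relaxation is infeasible or find an optimal solution of it that uses polynomially many plans.*

We fix such a solution and denote its expected production quantities and inventories by $\bar X_{it}$ and $\bar I_{it}$.

Number the items so that $h_1\ge\dots\ge h_N$, and put $h_{N+1}=0$ and $w_k=h_k-h_{k+1}\ge0$. A superscript $k$ denotes a sum over the items $1,\dots,k$. For example, $I_t^k=\sum_{i\le k}I_{it}$. Then

$$\sum_{i,t}h_iI_{it}=\sum_{k=1}^Nw_k\sum_{t=1}^TI_t^k.\tag{5}$$

We shall bound the inventory of each of these nested groups separately. This keeps the ratios of the holding costs out of the results.

## 4 Late Plans

The plans in the relaxation may carry very different inventories. We first replace them by plans with small inventories, ignoring capacity for the moment.

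**Definition.** Take a plan for item $i$. Its *levels* are its cumulative production values, including 0, together with the points that divide each lot $X_{it}\ge2L_i$ into $\lfloor X_{it}/L_i\rfloor$ equal parts. In the corresponding *late plan*, cumulative production up to period $t$ is the smallest level that is at least $D_{it}$.

Like the critical solution of Okhrin and Richter (2010), a late plan rounds cumulative demand upwards. Here the levels are inherited from the relaxation.

**Lemma 2 (late plans).** *A late plan is a plan and can be computed in polynomial time. Its inventory in period $t$*

*a) does not exceed that of the original plan;*

*b) is smaller than $2L_i$, and is zero if $D_{it}=0$.*

Give each late plan the probability of its original, and let $J_{it}$ be the resulting expected inventory. By Lemma 2, the random inventory $I'_{it}$ of the late plan satisfies

$$J_{it}\le\bar I_{it},\qquad \operatorname{Var}I'_{it}\le \mathbb E\,(I'_{it})^2\le2LJ_{it}.\tag{6}$$

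So the late plans of an item can differ substantially only where the relaxation already pays for inventory. This is why we obtain a relative error bound even when $z$ is very small.

## 5 Selection of Plans

Fix a rational $\varepsilon>0$ and put

$$\Delta=2L(1+1/\varepsilon).$$

We select one late plan for each item. Let $\hat X_{it}$ and $\hat I_{it}$ describe the selected plans, and let $Z_{it}=\hat I_{it}-J_{it}$ be their deviations from the mean, with $Z_{i0}=0$.

**Lemma 3 (selection).** *A selection with the following properties can be found deterministically in polynomial time:*

*a) $|Z_t^N|\le\Delta t$ for all $t$;*

*b) $\displaystyle\sum_{k=1}^Nw_k\sum_{t=1}^T\Big(Z_t^k+\frac{(Z_t^k)^2}{\Delta}\Big)\le\varepsilon z$.*

The selected plans will generally overload some periods, and we shall move the excess to earlier ones. Statement a) ensures that, with the permitted overtime, nothing has to be moved before period 1. Statement b) pays for the inventory that the deviations cause.

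## 6 Solution Algorithm

The *backward pass* works with thresholds $B_t\ge0$. Let $q_{it}$ be the quantity of item $i$ that has been removed from periods after $t$ and not yet produced. Start with $q_{iT}=0$ and treat $t=T,\dots,1$ as follows.

The requirement of item $i$ is $W_i=\hat X_{it}+q_{it}$. If $\sum_iW_i\le B_t$, produce all requirements. Otherwise let $j$ be the first item with $W_1+\dots+W_j>B_t$. Produce $W_i$ for $i<j$ and nothing for $i>j$. For item $j$ put

$$a=\max\Big\{L_j,\ B_t-\sum_{i<j}W_i\Big\},\qquad 
X_{jt}=\begin{cases}a,& W_j\ge a+L_j,\\ W_j,&\text{otherwise.}\end{cases}\tag{7}$$

We call the first case of (7) a *split*. Finally, set $q_{i,t-1}=W_i-X_{it}$ for all $i$.

**Lemma 4 (backward pass).** *For $0\le t\le T$ let*

$$F_t^k=\max_{t\le s\le T}\Big\{\hat I_s^k+\sum_{u=t+1}^s(d_u^k-B_u)\Big\}.$$

*If $F_0^N=0$, the backward pass yields a plan for every item. These plans satisfy $X_t^N\le B_t+2L$ and $I_t^k\le F_t^k$ for all $k$ and $t$.*

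Table 1 illustrates late plans and the backward pass for two items with $L_1=L_2=3$, $h_1>h_2$ and $B_t=6$. Item 2 is split in periods 4 and 3.

| Periods 1 to 4 | Item 1 | Item 2 |
|---|---|---|
| Demand | 1, 2, 2, 4 | 0, 2, 2, 8 |
| Original plan | 9, 0, 0, 0 | 0, 12, 0, 0 |
| Late plan | 3, 0, 3, 3 | 0, 3, 3, 6 |
| After the backward pass | 3, 0, 3, 3 | 0, 6, 3, 3 |

Table 1: Demands and production quantities in a small example

The complete algorithm has four steps.

> **Step 1:** Solve the relaxation.
>
> **Step 2:** Replace every plan by its late plan.
>
> **Step 3:** Select one late plan per item by Lemma 3.
>
> **Step 4:** Run the backward pass.

**Theorem 1 (overtime).** *Suppose that the relaxation is feasible, as it is whenever (1)–(4) is feasible. With $B_t=C_t+\Delta$, the algorithm returns a solution with overtime $(4+2/\varepsilon)L$ and cost at most $(1+\varepsilon)z$. Its running time is polynomial in the encoding length of the instance and of $\varepsilon$.*

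The theorem places no further condition on demands or capacities. In particular, it covers seasons in which demand far exceeds capacity.

## 7 Problems without Overtime

We now require (4) to hold exactly.

**Definition.** The *spare capacity* of an instance is $g=\min_t(C_t-d_t^N)$. The instance satisfies the *start-up condition* if

$$\sum_{u=1}^t(C_u-d_u^N)\ \ge\ 2Lt+2\sum_{i:\,D_{it}>0}L_i,\qquad t=1,\dots,T.\tag{8}$$

The last sum counts each item only once. It makes room for the surplus that an MOQ creates when an item is first demanded.

Without some condition of this kind, even feasibility is NP-hard for large $g/L$. To see this, take an unlimited problem with two periods of capacity $\frac12\sum_iL_i$ and a tiny demand for each item in period 2. It is feasible exactly if the numbers $L_i$ can be partitioned into two sets of equal sum. That question remains NP-hard for many nearly equal numbers.

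**Theorem 2 (no overtime).** *Let $g\ge64L$ and let (8) hold. Then (1)–(4) is feasible. With $B_t=C_t-2L$ and a rational $\varepsilon$ between $2\sqrt{L/g}$ and $2.5\sqrt{L/g}$, the algorithm returns in polynomial time a feasible solution of cost at most*

$$\Big(1+5\sqrt{L/g}\Big)\,z.$$

The square root balances two losses. Absorbing the deviations with a reserve of $\Delta$ units per period costs a fraction of order $L/\Delta$. Creating that reserve from the spare capacity costs a fraction of order $\Delta/g$.

## 8 Lower Bounds

One family of instances shows that both theorems have the correct order.

**Theorem 3 (lower bound).** *There is a constant $c>0$ with the following property. For every fixed integer $K\ge2$, given an instance and a number $z_0$, it is NP-hard to distinguish between these cases:*

*a) there is a feasible solution of cost at most $z_0$;*

*b) every solution with overtime $c\sqrt K\,L$ costs more than $(1+c/\sqrt K)z_0$.*

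*This holds for feasible instances with all $L_i=h_i=1$, constant capacity, $g\ge KL$, condition (8) and $z\le z_0$. For every $K\ge2$, instances of this class that satisfy b) exist.*

**Corollary of Theorem 3.** *Unless P = NP, no polynomial algorithm guarantees*

*a) cost at most $(1+\varepsilon)\mathrm{OPT}$ with overtime $c^2L/(2\varepsilon)$, for any fixed $0<\varepsilon\le c/2$;*

*b) a feasible solution of cost at most $(1+c/\sqrt K)\mathrm{OPT}$ on the instances with $g\ge KL$ and (8), for any fixed $K\ge2$.*

*If OPT is replaced by $z$, there are instances for which such solutions do not exist at all.*

Part b) is immediate, and part a) follows with $K=\lfloor c^2/\varepsilon^2\rfloor$. A variant of the construction shows that the assumption of constant holding costs cannot be dropped.

**Theorem 4 (varying holding costs).** *Replace $h_i$ in (1) by a rate $h_t$ that depends only on the period. For every fixed $V\ge0$, it is NP-hard to find a solution with overtime $VL$ and cost at most $(1+c)\mathrm{OPT}$, even if $g\ge VL$ and (8) holds.*

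## 9 Problems with Setup Costs

Suppose that each production period of item $i$ also incurs a constant setup cost $s_i\ge0$. We include these costs in the objective and in $z$. We now allow $L_i=0$, provided that $L_i+s_i>0$.

**Theorem 5 (setup costs).** *Let $\Lambda_i=\max\{L_i,\ s_i/(\varepsilon h_i)\}$ and $\Lambda=\max_i\Lambda_i$. If the relaxation is feasible, a solution with overtime $(4+2/\varepsilon)\Lambda$ and cost at most $(1+\varepsilon)(1+2\varepsilon)z$ can be found in polynomial time.*

With all $L_i=0$, this is a bound independent of $N$ and $T$ for the classical multi-item capacitated problem with constant costs and no setup times. We do not claim that its dependence on $s_i/h_i$ and $\varepsilon$ is optimal.

## 10 Conclusions

For constant MOQs and holding costs on one machine, single item plans can be combined with a loss that does not grow with the number of items or periods. In the worst case, a small relative error $\varepsilon$ requires overtime of order $L/\varepsilon$. With spare capacity $g\ge64L$ and the start-up condition, the worst-case error without overtime is of order $\sqrt{L/g}$. These orders describe the Lagrangian gap and, unless P = NP, the limit of all polynomial algorithms.

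The constants in the upper and lower bounds are far apart, and the algorithm has not been tested computationally. Setup times, backlogging and items that use several resources are not covered.

## Appendix

**Proof of Lemma 1.**
Fix a plan for item $i$ and its set of production periods. Consider all cumulative production vectors $P$ with $P_0=0$ and $P_t\ge D_{it}$, whose increments are at least $L_i$ in these periods and zero in the others. In the limited version add $P_T=D_{iT}$. These vectors form a pointed polyhedron whose recession directions start at zero and are non-decreasing. The given plan is therefore a convex combination of vertices plus such a direction. Deleting the direction increases no production quantity and no inventory, so the relaxation needs only vertices.

At a vertex, each period is linked by tight increment constraints to some period $u\ge0$ with $P_u=D_{iu}$. Otherwise the linked coordinates could be shifted in both directions. Hence all coordinates lie in $\{D_{iu}+\ell L_i:0\le u\le T,\ \ell\in\mathbb Z,\ |\ell|\le T\}$.

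Plans on this grid are the paths of a layered network with $O(T^3)$ nodes, and costs and production quantities are determined by the arcs. The relaxation is thus a linear programme of polynomial size, with one unit flow per item and $T$ linking constraints. Path decomposition gives the distributions. □

**Proof of Lemma 2.**
Consecutive levels differ by at least $L_i$ and by less than $2L_i$. The smallest level not below $D_{it}$ is non-decreasing in $t$ and is zero when $D_{it}=0$. This gives (2), (3) and b). The original cumulative production is itself a level not below $D_{it}$. This gives a) and preserves a zero final inventory. To compute the required level, locate the lot that contains $D_{it}$ and perform one division with rounding. □

**Proof of Lemma 3.**
Merge identical late plans. For a late plan $\pi$ of item $i$, put

$$c_i(\pi)=h_i\sum_t\big(I_{it}(\pi)-J_{it}\big).$$

Let $u_i(\pi)$ be the vector whose coordinate $(k,t)$ is $\sqrt{w_k/\Delta}\,(I_{it}(\pi)-J_{it})$ for $k\ge i$ and zero for $k<i$. Then $\|u_i(\pi)\|^2=(h_i/\Delta)\sum_t(I_{it}(\pi)-J_{it})^2$, and all scalar products of these vectors are rational.

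We change the distributions step by step, keeping the numbers $J_{it}$ fixed. With expectations taken under the current distributions, define

$$\Psi=\sum_i\mathbb Ec_i+\Big\|\sum_i\mathbb Eu_i\Big\|^2+(1+\varepsilon)\sum_i\Big(\mathbb E\|u_i\|^2-\|\mathbb Eu_i\|^2\Big).$$

Initially $\mathbb Ec_i=0$ and $\mathbb Eu_i=0$, so (6) gives

$$\Psi\le\frac{2L(1+\varepsilon)}{\Delta}\sum_{i,t}h_iJ_{it}=\varepsilon\sum_{i,t}h_iJ_{it}\le\varepsilon z.\tag{9}$$

When every item has a single plan, $\Psi$ equals the left side of b), by (5). For b) it therefore suffices never to increase $\Psi$.

*One step.* Suppose that $n\ge1$ items are undecided, meaning that they have at least two plans of positive probability. For each of them choose two such plans, and let $v_i\ne0$ be the value of $u_i$ on the first minus its value on the second. We move probability $\theta a_i$ from the second plan to the first, where $a\in\mathbb R^n$ and $\theta\in\mathbb R$.

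We require that the total expected inventory remains unchanged in all periods $1\le t\le n\varepsilon/(1+\varepsilon)$. These homogeneous linear equations restrict $a$ to a subspace $A$ of dimension at least $n/(1+\varepsilon)>0$.

As a function of $\theta$, $\Psi$ is a polynomial of degree at most two. The coefficient of $\theta^2$ is

$$\psi(a)=\Big\|\sum_ia_iv_i\Big\|^2-(1+\varepsilon)\sum_ia_i^2\|v_i\|^2.$$

Equip $\mathbb R^n$ with the scalar product $\sum_ia_ib_i\|v_i\|^2$. In it, the positive semidefinite form $\|\sum_ia_iv_i\|^2$ has trace $n$, so its restriction to $A$ has trace at most $n$. Some unit vector of $A$ therefore gives this form a value at most $n/\dim A\le1+\varepsilon$.

Hence $\psi$ is not positive definite on $A$, and symmetric Gaussian elimination finds a rational $a\in A\setminus\{0\}$ with $\psi(a)\le0$. The values of $\theta$ that keep all probabilities non-negative form a compact interval with 0 in its interior. Since $\Psi$ is concave on this interval, it does not increase when we move to the better endpoint. There at least one plan loses all its probability, and we discard it.

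*Running time.* The number of steps is at most the initial number of plans. The direction $a$ does not depend on the current probabilities, only on the chosen plans, and can be scaled to an integer vector of polynomial length. Each step multiplies a common denominator of the probabilities by one of the numbers $|a_i|$. All numbers therefore keep polynomial length.

*Statement a).* The number $n$ never increases. The total expected inventory in period $t$ equals $J_t^N$ until $n<t(1+1/\varepsilon)$ holds for the first time. Afterwards only these $n$ items change, and the inventory of each stays in $[0,2L)$. Hence $|Z_t^N|\le2Lt(1+1/\varepsilon)=\Delta t$. □

**Proof of Lemma 4.**
By backward induction and (7), each of $W_i$, $X_{it}$ and $q_{i,t-1}$ is zero or at least $L_i$. If item $j$ exists, then

$$B_t-\sum_{i<j}W_i\le X_{jt}\le a+L_j,$$

so the total production lies between $B_t$ and $B_t+2L$. Otherwise it is at most $B_t$.

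Put $I_{it}=\hat I_{it}+q_{it}\ge0$. These numbers satisfy the balance equations, and $I_{iT}=\hat I_{iT}$. If $j$ does not exist or $k<j$, then $q_{t-1}^k=0$. If $k\ge j$, then $X_t^k\ge B_t$. In both cases

$$I_{t-1}^k\le\max\{\hat I_{t-1}^k,\ I_t^k+d_t^k-B_t\}.$$

Induction gives $I_t^k\le F_t^k$. Finally, $F_0^N=0$ forces $I_{i0}=0$ for every item. □

**Proof of Theorem 1.**
For later use we treat thresholds $B_t=C_t+\Delta-\delta\ge0$ with $\delta\ge0$. Put $e_u^k=C_u-\bar X_u^k\ge0$ and

$$M_t^k=\max_{t\le s\le T}\{Z_s^k-\Delta(s-t)\},\qquad Q_t^k=\max_{t\le s\le T}\sum_{u=t+1}^s(\delta-e_u^k).$$

By (6) we have $\hat I_s^k\le\bar I_s^k+Z_s^k$. The balance equations give

$$\bar I_s^k+\sum_{u=t+1}^sd_u^k=\bar I_t^k+\sum_{u=t+1}^s(C_u-e_u^k).$$

Substitution in the definition of $F_t^k$ yields

$$F_t^k\le\bar I_t^k+M_t^k+Q_t^k.\tag{10}$$

Next we show that

$$\sum_{t=1}^TM_t^k\le\sum_{t=1}^T\Big(Z_t^k+\frac{(Z_t^k)^2}{\Delta}\Big).\tag{11}$$

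Omit $k$ and write $y^+=\max\{y,0\}$. Then

$$M_t-Z_t\le\sum_{s>t}\big(Z_s-Z_t-\Delta(s-t)\big)^+
\le\sum_{s>t}\Big[\Big(Z_s-\tfrac{\Delta(s-t)}2\Big)^++\Big(-Z_t-\tfrac{\Delta(s-t)}2\Big)^+\Big].$$

For every real $y$,

$$\sum_{\ell\ge1}(y-\Delta\ell/2)^+\le\int_0^\infty(y-\Delta x/2)^+dx=\frac{(y^+)^2}{\Delta}.$$

Now sum over $t=1,\dots,T$, grouping the first terms by $s$ and the second terms by $t$. Each period contributes at most $\big((Z_t^+)^2+((-Z_t)^+)^2\big)/\Delta=Z_t^2/\Delta$. This proves (11).

By (5), (10), (11) and Lemma 3b), the cost of the solution of Lemma 4 is at most

$$(1+\varepsilon)z+\sum_{k=1}^Nw_k\sum_{t=1}^TQ_t^k.\tag{12}$$

In the present theorem $\delta=0$, so all $Q_t^k$ vanish. Lemma 3a) gives $M_0^N=0$. Since $F_0^N\ge0$ by definition, (10) gives $F_0^N=0$. Lemma 4 therefore applies, and the overtime is at most $\Delta+2L=(4+2/\varepsilon)L$. All four steps take polynomial time. □

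**Proof of Theorem 2.**
For any late plans, Lemma 2b) gives $\hat I_s^N\le2\sum_{i:D_{is}>0}L_i$. With $B_t=C_t-2L\ge0$, condition (8) therefore implies $F_0^N=0$. By Lemma 4, the backward pass turns any late plans into a feasible solution. In particular, the problem and its relaxation are feasible.

For the plans selected by the algorithm, (12) holds with $\delta=\Delta+2L=(4+2/\varepsilon)L$. Put $x=\sqrt{L/g}\le1/8$. Since $\varepsilon\ge2x$,

$$\delta/g\le4x^2+x\le1.5x\le3/16.$$

We claim that, for each $k$,

$$\sum_{t=1}^TQ_t^k\le\frac{\delta}{g-2\delta}\sum_{t=1}^T\bar I_t^k.\tag{13}$$

Omit $k$. We have $Q_T=0$ and $Q_{t-1}=(Q_t+\delta-e_t)^+$. Within $1,\dots,T$, take a maximal run of periods $a,\dots,b-1$ with $Q_t>0$, and put $n=b-a$. Since $Q_b=0$, on this run

$$Q_t=\delta(b-t)-\sum_{u=t+1}^be_u.$$

So the run contributes at most $\delta n(n+1)/2$ to the left side of (13). Moreover, $Q_a>0$ gives $\sum_{u=a+1}^be_u<\delta n$.

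On the other hand, $\bar I_u-\bar I_{u-1}=C_u-d_u-e_u\ge g-e_u$. Hence $\bar I_{a+j}\ge gj-\delta n$ for $j=1,\dots,n$, and

$$\sum_{t=a+1}^b\bar I_t\ge g\,\frac{n(n+1)}2-\delta n^2\ge(g-2\delta)\frac{n(n+1)}2.$$

The intervals $a+1,\dots,b$ of different runs are disjoint, which proves (13).

By (12) and (13), the relative error is at most $\varepsilon+\delta/(g-2\delta)\le2.5x+2.4x<5x$. □

**Proof of Theorem 3.**
We use the following result of Guruswami (2004), also stated by Charikar et al. (2011). There is a constant $\gamma>0$ such that, given $m$ four-element subsets of an $n$-element ground set, it is NP-hard to distinguish between two cases.

- *Yes:* some subset of the ground set meets each of the $m$ sets in exactly two elements.
- *No:* every subset of the ground set fails to do so for at least $\gamma m$ of the sets.

We may take $\gamma\le2/5$ rational and assume that every element occurs in some set. Put $c=\gamma/480$.

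*Tests.* Take $2K$ disjoint copies of the set system. Their $N_0=2Kn$ elements are the *ordinary items*. A *test* chooses one of the $m$ sets in each of the first $K$ copies. In each of the last $K$ copies it chooses one of $2m$ options, namely the $m$ sets and $m$ empty sets. We denote the union of the chosen sets by $S$, so that $|S|\ge4K$.

Expectations in this proof refer to a uniformly random test. Let $f_i>0$ be the probability that $i\in S$. Then $\sum_if_i=\mathbb E|S|=6K$. For a set $H$ of ordinary items, define the imbalance

$$Y=|H\cap S|-|S|/2.$$

It is a sum of independent integer variables $Y_1,\dots,Y_{2K}$, one for each copy.

In the Yes case some $H$ has $Y=0$ for all tests. In the No case every $H$ satisfies

$$\mathbb E|Y|\ge\gamma\sqrt K/8.\tag{14}$$

To see this, note that each of the last $K$ variables $Y_j$ is zero with probability at least $1/2$ and non-zero with probability at least $\gamma/2$. Let $Y'_j$ and $Y'$ belong to a second, independent test. The number $\xi$ of indices $j>K$ with $Y_j\ne Y_j'$ has expectation at least $\gamma K/2$.

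Given the absolute values of the differences $Y_j-Y_j'$, their signs are independent and uniform. Khintchine's inequality $\mathbb E|\sum_j\pm a_j|\ge\frac12(\sum_ja_j^2)^{1/2}$ therefore yields

$$2\,\mathbb E|Y|\ge\mathbb E|Y-Y'|\ge\tfrac12\,\mathbb E\sqrt\xi\ge\frac{\mathbb E\xi}{2\sqrt K}\ge\frac{\gamma\sqrt K}4,$$

which is (14).

*The instance.* Put $\rho=\gamma/(240\sqrt K)$. After period 1 come $\lceil4N_0/\rho\rceil$ *rounds*, each with one *segment* for every test. Let $\nu$ be the total number of segments, and put

$$G=15K\nu+2,\qquad\alpha_i=\frac{3f_i}{2G}\le\frac14.$$

Each segment consists of $G-2$ periods without demand, followed by two periods that we call $r$ and $r+1$. The capacity is always $C=10N_0$. There is one further item, the *filler*, and all MOQs and holding costs equal 1. The non-zero demands are as follows.

- Each ordinary item has demand 1 in period 1.
- In a segment with test set $S$, each $i\in S$ has demand $\alpha_i$ in period $r$ and $1-\alpha_i$ in period $r+1$. The filler has demand $C-|S|/2$ in period $r$.
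- Each ordinary item has an additional demand of 2 in the last period of the horizon.

For fixed $K$ the instance has polynomial size. Capacity exceeds demand by $|S|/2-\sum_{i\in S}\alpha_i\ge K$ in a period $r$, and by at least $7N_0$ in every other period. Hence $g\ge K$. Condition (8) holds because $9N_0+K(t-1)\ge2t+2(N_0+1)$.

*Two standard plans.* The *low* plan of an ordinary item produces 1 in period 1, and 1 in period $r$ whenever $i\in S$. The *high* plan produces $1+\alpha_i$ in period 1, and 1 in period $r+1$ whenever $i\in S$. In the last period both instead produce exactly the remaining demand, which is at least 1. They are therefore plans for both versions of the problem. The filler produces its demand as it occurs. Making all ordinary items high gives a feasible solution.

Charge to a segment the inventories of the $G$ periods from the one preceding the segment up to $r$. If $H$ is the set of high items, the standard plans are charged

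$$\sum_{i\in H}G\alpha_i+|S\setminus H|-\sum_{i\in S}\alpha_i.\tag{15}$$

We have $\sum_{i\in H}G\alpha_i=\frac32(3K+\mathbb EY)$ and $\mathbb E|S\setminus H|=3K-\mathbb EY$. The average of (15) over a round is thus

$$\beta+\tfrac12\mathbb EY,\qquad\text{where }\ \beta=7.5K-\sum_i\alpha_if_i\in[6K,\,7.5K].\tag{16}$$

Put $z_0=\beta\nu$. The standard plans use capacity $C-Y$ in a period $r$ and at most $C$ elsewhere. In the Yes case they give a feasible solution of cost $z_0$, which is a). In either case, making every ordinary item high with probability $1/2$ is feasible for the relaxation and has expected cost $z_0$. Hence $z\le z_0$.

*Arbitrary solutions.* Consider the No case and a solution with overtime $V=c\sqrt K$. We may assume that its cost is at most $2z_0<G-1$, as otherwise b) holds for it. Then no item enters a segment with inventory 1 or more, because that inventory would be held for $G-1$ periods.

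Call an ordinary item *high* in a segment if it enters the segment with inventory at least $\alpha_i$, and *low* otherwise. An item in $S$ must produce at least one unit during the segment. So the inventory of an ordinary item never falls from the start of one segment to the start of the next. The set $H$ of high items therefore only grows, and it is constant within all but at most $N_0$ rounds. These exceptions are at most a fraction $\rho/4$ of all rounds.

Now fix a segment. A high item holds at least $\alpha_i$ in all charged periods, except possibly in period $r$ if $i\in S$. A low item in $S$ must produce within the segment by period $r$, so it holds at least $1-\alpha_i$ at the end of $r$. These inventories account for (15).

Let $p$ be the number of low items in $S$ that do not produce in period $r$ itself. Each of them holds at least 1 at the end of period $r-1$. Let $\varphi$ be the filler's inventory at that time. The production in period $r$ shows that

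$$\big(|S\setminus H|-p\big)+\big(C-|S|/2-\varphi\big)\le C+V,
\qquad\text{that is,}\qquad p+\varphi\ge-Y-V.\tag{17}$$

The segment is therefore charged at least $(-Y)^+-V$ in addition to (15).

Use the identity $\frac12Y+(-Y)^+=\frac12|Y|$ together with (14) and (16). In a round with constant $H$, the average charge is at least

$$\beta+\tfrac12\mathbb E|Y|-V\ge\beta+\frac{\gamma\sqrt K}{32}\ge(1+\rho)\beta.$$

The total cost is thus at least $(1-\rho/4)(1+\rho)z_0>(1+\rho/2)z_0=(1+c/\sqrt K)z_0$. This is b).

Finally, the five four-element subsets of a five-element set form a No instance, since every subset fails on at least two of them. This gives the last statement of the theorem. □

**Proof of Theorem 4.**
Use the preceding construction with an integer $K\ge4(V+1)/\gamma$. Delete the $G-2$ periods without demand from each segment. Set the holding cost to 1 in the periods $r$ and to $G-1$ in all others. The standard plans keep their costs, and $g\ge K\ge V$ and (8) still hold.

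In the No case, consider a solution with overtime $V$ and cost at most $2z_0$. As before, all entering inventories are below 1, the set $H$ only grows, and (15) is a lower bound on the charge. Now $p=0$ and $\varphi<1$. In a round with constant $H$, (17) therefore gives $Y>-V-1$ for every test.

Let $\mu_j$ be the smallest value of $Y_j$. Some test attains all these minima, so $\sum_j\mu_j>-V-1$. For $j>K$ we have $\mu_j\le0$ and $\mathbb EY_j-\mu_j\ge\gamma/2$. Indeed, if $\mu_j<0$, then $Y_j=0$ with probability at least $1/2$. If $\mu_j=0$, then $Y_j\ge1$ with probability at least $\gamma/2$.

Hence $\mathbb EY\ge\gamma K/2-V-1\ge\gamma K/4$. By (16), the average charge in the round is at least $\beta+\gamma K/8\ge(1+\gamma/60)\beta$. The total cost is at least $(1-\rho/4)(1+\gamma/60)z_0>(1+c)z_0$, whereas $\mathrm{OPT}\le z_0$ in the Yes case. □

**Proof of Theorem 5.**
Lemma 1 remains valid, since passing to vertices creates no production period and setup costs can be placed on the arcs. Write $z=z_h+z_s$ for the holding and setup parts of the relaxation.

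Use $\Lambda_i$ instead of $L_i$ when defining levels and in (7), and use $\Lambda$ instead of $L$ in $\Delta$. Consecutive levels now differ by at least $L_i$ and by less than $2\Lambda_i$. Lemmas 2 and 4 and inequality (6) hold with $\Lambda_i$ and $\Lambda$ in their upper bounds, by the same proofs.

*Late plans.* The number of setups equals the number of distinct positive values of cumulative production. It therefore grows by at most the number of periods in which the late plan is at an inserted level. In such a period the original plan holds at least $\Lambda_i$, and $s_i\le\varepsilon h_i\Lambda_i$. The expected setup cost of the late plans is thus at most $z_s+\varepsilon z_h$.

*Selection.* Add the setup cost of $\pi$ to $c_i(\pi)$ in the proof of Lemma 3. This changes only the linear part of $\Psi$. As in (9), the initial value of $\Psi$ is now at most $z_s+2\varepsilon z_h$.

Let $\sigma$ be the setup cost of the selected plans, and let $\eta$ be the holding cost after the backward pass with $B_t=C_t+\Delta$. As in Theorem 1, Lemma 4 applies and the overtime is at most $\Delta+2\Lambda$. By (10) and (11), $\sigma+\eta$ is at most $z_h$ plus the final value of $\Psi$. Hence $\sigma+\eta\le(1+2\varepsilon)z$.

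*Backward pass.* A production period of item $i$ without a split leaves $q_{i,t-1}=0$. The pass must meet another lot of the selected plan before it can produce this item again. So such periods are no more numerous than the selected lots.

A split in period $t$ leaves $I_{i,t-1}\ge\Lambda_i$, so its setup costs at most $\varepsilon h_iI_{i,t-1}$. The total cost is therefore at most $\sigma+(1+\varepsilon)\eta\le(1+\varepsilon)(1+2\varepsilon)z$. □

## References

[1] Anderson, E.J., Cheah, B.S., 1993. Capacitated lot-sizing with minimum batch sizes and setup times. International Journal of Production Economics 30–31, 137–152.

[2] Anily, S., Tzur, M., Wolsey, L.A., 2009. Multi-item lot-sizing with joint set-up costs. Mathematical Programming 119, 79–94.

[3] Bansal, N., 2019. On a generalization of iterated and randomized rounding. Proceedings of STOC 2019. arXiv:1811.01597.

[4] Beck, J., Fiala, T., 1981. "Integer-making" theorems. Discrete Applied Mathematics 3, 1–8.

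[5] Bitran, G.R., Matsuo, H., 1986. The multi-item capacitated lot size problem: Error bounds of Manne's formulations. Management Science 32, 350–359.

[6] Charikar, M., Newman, A., Nikolov, A., 2011. Tight hardness results for minimizing discrepancy. Proceedings of SODA 2011, 1607–1614.

[7] Constantino, M., 1998. Lower bounds in lot-sizing models: A polyhedral study. Mathematics of Operations Research 23, 101–118.

[8] Eppen, G.D., Martin, R.K., 1987. Solving multi-item capacitated lot-sizing problems using variable redefinition. Operations Research 35, 832–848.

[9] Federgruen, A., Meissner, J., Tzur, M., 2007. Progressive interval heuristics for multi-item capacitated lot-sizing problems. Operations Research 55, 490–502.

[10] Florian, M., Klein, M., 1971. Deterministic production planning with concave costs and capacity constraints. Management Science 18, 12–20.

[11] Guruswami, V., 2004. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. Algorithmica 38, 451–469.

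[12] Hellion, B., Mangione, F., Penz, B., 2012. A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs. European Journal of Operational Research 222, 10–16.

[13] Kingman, J.F.C., 1962. Some inequalities for the queue GI/G/1. Biometrika 49, 315–324.

[14] Levi, R., Lodi, A., Sviridenko, M., 2008. Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. Mathematics of Operations Research 33, 461–474.

[15] Li, S., 2017. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. Proceedings of SODA 2017. arXiv:1610.02056.

[16] Manne, A.S., 1958. Programming of economic lot sizes. Management Science 4, 115–135.

[17] Mehiri, E.-M., Absi, N., Suzanne, E., 2026. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

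[18] Mercé, C., Fontan, G., 2003. MIP-based heuristics for capacitated lotsizing problems. International Journal of Production Economics 85, 97–111.

[19] Okhrin, I., Richter, K., 2010. The linear dynamic lot size problem with minimum order quantities. Discussion Paper 283, European University Viadrina Frankfurt (Oder).

[20] Okhrin, I., Richter, K., 2011. An $O(T^3)$ algorithm for the capacitated lot sizing problem with minimum order quantities. European Journal of Operational Research 211, 507–514.

[21] Park, Y.W., Klabjan, D., 2015. Lot sizing with minimum order quantity. Discrete Applied Mathematics 181, 235–254.

[22] Trigeiro, W.W., Thomas, L.J., McClain, J.O., 1989. Capacitated lot sizing with setup times. Management Science 35, 353–366.
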